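# A SHORT PROOF OF GLOBAL CONVERGENCE OF THE EXTENDED DAI–LIAO CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arazm, Babaie–Kafaki and Ghanbari proved that their extended Dai–Liao method satisfies $\liminf\|g_k\|=0$ for nonconvex functions, given a positive regularization constant, a bounded Dai–Liao parameter, Wolfe steplengths and sufficient descent. A self-contained proof consisting of three estimates is presented. The correction in the secant equation enters the numerator and the denominator of the conjugate gradient parameter through the same scalar, so it never has to be bounded from above. The mean-value theorem, a bound on the gradients and the auxiliary convergence lemma are all avoided. The objective function need only be bounded below, with a gradient that is Lipschitz continuous on the initial level set.

## 1. Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be continuously differentiable. A conjugate gradient (CG) method for the problem

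$$\min_{x\in\mathbb{R}^n} f(x)$$

starts at a point $x_0$ and computes

$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k, \tag{1.1}$$

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$, and use the Euclidean norm. The method stops at a stationary point, so we assume throughout that $g_k\neq0$ for all $k$. The steplengths $\alpha_k>0$ are taken to satisfy the Wolfe conditions ([14])

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k, \tag{1.3}$$

$$d_k^Ty_k\ge-(1-\sigma)g_k^Td_k, \tag{1.4}$$

with $0<\delta<\sigma<1$. Here (1.4) is a rearrangement of $g_{k+1}^Td_k\ge\sigma g_k^Td_k$. The sufficient descent condition asks for a constant $\varrho>0$ such that

$$-g_k^Td_k\ge\varrho\|g_k\|^2,\qquad k\ge0. \tag{1.5}$$

Dai and Liao ([4]) derived a family of parameters $\beta_k$ from the secant equation of quasi-Newton methods. Many variants come from modifying that equation (see the survey [2]). Yabe and Takano ([16]) used a modification involving function values. Zhou and Zhang ([17]) used the regularization of Li and Fukushima ([9]) to obtain convergence without convexity. Arazm, Babaie–Kafaki and Ghanbari ([1]) combined the two in the extended Dai–Liao (EDL) method. Their main result, [1, Theorem 3.2], is its global convergence for nonconvex functions.

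The proof in [1] bounds each term of the modified secant vector from above, deduces that the directions are bounded, and then applies a convergence lemma of Sugiki, Narushima and Yabe ([13]). Such termwise bounds also appear in later analyses of related methods, for instance those of Wu, Wang and Zhang ([15]) and Sahu et al. ([12]).

We show that the correction terms of the EDL method need no upper bounds. Together they form a single multiple of $s_k$, whose coefficient cancels in the estimate of $\beta_kd_k$. This compares $\|d_k\|$ directly with $\|g_k\|$, and the classical steplength calculation of Wolfe ([14]) and Zoutendijk ([18]) then finishes the proof in two lines.

Section 2 describes the method, and Section 3 proves the theorem. Section 4 compares the proof with the earlier one, and Section 5 concludes.

## 2. The extended Dai–Liao conjugate gradient method

Fix constants $\xi\ge0$, $r\ge0$ and $C>0$. The EDL method uses

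$$\beta_k=\frac{g_{k+1}^Tz_k-t_k\,g_{k+1}^Ts_k}{d_k^Tz_k},\qquad t_k\ge0, \tag{2.1}$$

where

$$z_k=y_k+\lambda_ks_k,\qquad \lambda_k=\xi\frac{\max\{\theta_k,0\}}{\|s_k\|^2}+C\|g_k\|^r, \tag{2.2}$$

and $\theta_k=2(f_k-f_{k+1})+s_k^T(g_k+g_{k+1})$. These are formulas (2.10) and (2.11) of [1] with $u_k=s_k$, the choice under which the theorems of [1] are stated. The only property of $\lambda_k$ that we use is

$$\lambda_k\ge C\|g_k\|^r. \tag{2.3}$$

If $g_k^Td_k<0$, then (1.4) gives $s_k^Ty_k>0$. Hence $s_k^Tz_k\ge\lambda_k\|s_k\|^2>0$, and $\beta_k$ is well defined.

Sufficient descent is a hypothesis of the main theorem, so the next result is not needed in its proof. We include it to cover the choice of $t_k$ used in practice, which extends those of Hager and Zhang ([5]) and Dai and Kou ([3]). It is proved in [1] by computing eigenvalues. The shorter argument below is due to Hager and Zhang ([5, 6]); see also [10, 12].

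**THEOREM 2.1** ([1, Theorem 2.1]). *Suppose that the EDL method uses Wolfe steplengths and*

$$t_k=\rho_k\frac{\|z_k\|^2}{s_k^Tz_k},\qquad \rho_k>\frac14. \tag{2.4}$$

*Then $-g_{k+1}^Td_{k+1}\ge\left(1-\frac1{4\rho_k}\right)\|g_{k+1}\|^2$ for all $k\ge0$.*

PROOF. We have $g_0^Td_0<0$. Suppose that $g_k^Td_k<0$, so that $s_k^Tz_k>0$. With $g=g_{k+1}$ and $a=g^Ts_k/s_k^Tz_k$,

$$-g^Td_{k+1}=\|g\|^2-a\,g^Tz_k+\rho_ka^2\|z_k\|^2=\Big(1-\frac1{4\rho_k}\Big)\|g\|^2+\rho_k\Big\|az_k-\frac{g}{2\rho_k}\Big\|^2.$$

The claim follows by induction. □

## 3. Global convergence

Let $\mathcal L=\{x: f(x)\le f(x_0)\}$. We work under two assumptions.

**Assumption A1.** The function $f$ is bounded below.

**Assumption A2.** There is a constant $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal L$.

In [1], the set $\mathcal L$ is assumed to be bounded, hence compact, and the gradient is assumed to be Lipschitz continuous on an open convex neighborhood of $\mathcal L$. Those assumptions imply A1 and A2, so the following statement contains [1, Theorem 3.2].

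**THEOREM 3.1.** *Let Assumptions A1 and A2 hold. Suppose that the method (1.1), (1.2), (2.1), (2.2), with $C>0$ and $0\le t_k\le M$ for a constant $M$, satisfies the Wolfe conditions (1.3), (1.4) and the sufficient descent condition (1.5). Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

PROOF. By (1.3) and (1.5), all iterates lie in $\mathcal L$, so $\|y_k\|\le L\|s_k\|$. Since $s_k=\alpha_kd_k$ and $s_k^Ty_k>0$, the Cauchy–Schwarz inequality gives

$$\|\beta_kd_k\|=\frac{\big|g_{k+1}^T(y_k+\lambda_ks_k-t_ks_k)\big|\,\|s_k\|}{s_k^Ty_k+\lambda_k\|s_k\|^2}\le\Big(1+\frac{L+t_k}{\lambda_k}\Big)\|g_{k+1}\|. \tag{3.1}$$

If the conclusion fails, there is an $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Then (1.2), (2.3) and (3.1) give $\|d_k\|\le K\|g_k\|$ for all $k$, where $K=2+(L+M)/(C\varepsilon^r)$. By (1.5) and (1.4),

$$(1-\sigma)\varrho\|g_k\|^2\le d_k^Ty_k\le L\alpha_k\|d_k\|^2\le LK^2\alpha_k\|g_k\|^2. \tag{3.2}$$

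Thus $\alpha_k\ge(1-\sigma)\varrho/(LK^2)$, and by (1.3) and (1.5),

$$f_k-f_{k+1}\ge\delta\varrho\,\alpha_k\|g_k\|^2\ge\frac{\delta(1-\sigma)\varrho^2\varepsilon^2}{LK^2}. \tag{3.3}$$

Every iteration therefore lowers $f$ by at least a fixed positive amount, which contradicts Assumption A1. □

**REMARK 3.2.** The proof is quantitative. If $\|g_k\|\ge\varepsilon$ for $0\le k<N$, then (3.3) holds for these $k$, and summation gives

$$N\le\frac{L\,(f_0-\inf f)}{\delta(1-\sigma)\varrho^2\varepsilon^2}\Big(2+\frac{L+M}{C\varepsilon^r}\Big)^2.$$

Under the hypotheses of Theorem 3.1, an iterate with $\|g_k\|<\varepsilon$ is thus reached within $O(\varepsilon^{-2-2r})$ iterations as $\varepsilon\to0$.

For the choice (2.4), the hypothesis $t_k\le M$ is verified in [1, Remark 3.3] for uniformly convex functions. Estimate (3.1) involves $t_k$ only through $t_k/\lambda_k$, and this ratio can be controlled without convexity. A related result, for a spectral method with $\xi=0$, strong Wolfe steplengths and a bounded level set, is [12, Theorem 9].

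**COROLLARY 3.3.** *Let Assumptions A1 and A2 hold. Suppose that the EDL method with $C>0$ uses Wolfe steplengths and the parameter (2.4), where $\frac14<\rho\le\rho_k\le\bar\rho$ for constants $\rho$ and $\bar\rho$. Then $\liminf_{k\to\infty}\|g_k\|=0$.*

PROOF. By Theorem 2.1 and $d_0=-g_0$, condition (1.5) holds with $\varrho=1-1/(4\rho)$. Hence (3.1) holds as well, since its derivation does not use $M$. Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and put $b=1+L/(C\varepsilon^r)$. From $\|z_k\|\le(L+\lambda_k)\|s_k\|$ and $s_k^Tz_k\ge\lambda_k\|s_k\|^2$ we obtain

$$\frac{t_k}{\lambda_k}\le\bar\rho\Big(1+\frac L{\lambda_k}\Big)^2\le\bar\rho\,b^2.$$

So $\|d_k\|\le K\|g_k\|$ with $K=1+b+\bar\rho b^2$. With this $K$, (3.2) and (3.3) again contradict Assumption A1. □

## 4. Comparison with the earlier proof

The plan of assuming $\|g_k\|\ge\varepsilon$ and using the Li–Fukushima term to control the denominator of $\beta_k$ comes from the earlier work [1, 9, 17]. Estimates (3.2) and (3.3) are the standard calculation behind Zoutendijk's condition ([11, 14, 18]), applied to gradient-related directions (see [8] for this notion, and [7] for a recent use of the calculation in CG methods). What we add is the cancellation in (3.1), which we have not found in earlier analyses of these methods. The table shows how each step of the proof in [1] is affected.

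| Step in [1] | What it rests on | In Theorem 3.1 |
|---|---|---|
| Upper bound on the gradients, [1, (3.2)] | Boundedness of $\mathcal L$ | Not needed |
| Lower bound on $s_k^Tz_k$, [1, (3.6)] | Curvature condition | Used, with all of $\lambda_k$ kept |
| Upper bound on $\lvert\theta_k\rvert$, [1, (3.7)] | Mean-value theorem on a convex neighborhood of $\mathcal L$ | Not needed |
| Uniform bound on $\lVert z_k\rVert/\lVert s_k\rVert$, [1, (3.8)] | The two upper bounds above | Not needed |
| Bound on the directions | The four preceding estimates | Estimate (3.1) |
| Criterion $\sum\lVert d_k\rVert^{-2}=\infty$, [1, Lemma 3.1] | Quoted from [13] | Replaced by (3.2) and (3.3) |

The saving comes from the second row. The proof in [1] drops the function value term from the denominator of $\beta_k$ and replaces $C\|g_k\|^r$ there by $C\varepsilon^r$. Both terms remain in the numerator, where they must then be bounded separately. When the denominator keeps all of $\lambda_k$, their joint contribution to (3.1) is $\lambda_k/\lambda_k=1$.

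## 5. Conclusions

The global convergence theorem of [1] follows from the three estimates (3.1)–(3.3), with no appeal to an outside result. The bounded level set can be replaced by a lower bound on $f$, and Lipschitz continuity of the gradient is needed only on the level set. Since the formula for $\theta_k$ is never used, Theorem 3.1 holds with the same proof for every secant vector $z_k=y_k+\lambda_ks_k$ with $\lambda_k\ge C\|g_k\|^r$, however large the $\lambda_k$ may be.
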